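# A Short Proof of the Learning Bound for Combining Observational and Randomized Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Hatt, Berrevoets, Curth, Feuerriegel and van der Schaar (2022) estimate heterogeneous treatment effects by training a neural network on observational data and correcting its bias on a randomized trial. Their main theorem is a finite sample bound for this estimator. We give a short, self-contained proof that uses no Gaussian complexities, chain rule, bounded differences inequality or quoted bound for networks. Under the original assumptions, which force the two samples to share a covariate distribution, we obtain the original bound without logarithmic factors in the sample sizes. If the two distributions may differ freely, as the authors intend, the original formula is false. The same proof then gives the bound with one extra factor, and two counterexamples show that this factor cannot be omitted.

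## 1 Introduction

Personalizing a treatment requires knowing how its effect varies between patients. Observational studies are large enough to reveal this variation but may be confounded. Randomized trials avoid confounding but tend to be small.

Hatt et al. (2022) use both sources. They learn a representation and two outcome models from $n^{\rm Conf}$ observational samples, and then a bias correction from $n^{\rm Unc}$ randomized samples. Their main theorem (Section 5.2 of their paper) bounds the mean squared error of the estimated effect, with high probability, by

$$
\epsilon_{\rm PEHE}(\hat\tau)\le\tilde{\mathcal O}\left(\frac{\mathcal C_\Phi+\mathcal C_{\mathcal H}}{\sqrt{n^{\rm Conf}}}+\frac{d_\infty\,\mathcal C_{\mathcal B}}{\sqrt{n^{\rm Unc}}}\right).\tag{1}
$$

The constants $\mathcal C$ measure the complexity of the networks, and $d_\infty$ is a density ratio between the two populations.

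Two observations shorten the proof. First, a network placed on top of a network is again a network, so the representation needs no separate analysis. Second, a single exponential moment controls the loss, the layers and the failure probability together.

The scope of (1) needs care. Assumption 2(iii) of Hatt et al. says that trial participation is independent of the covariates, and under it we prove (1) in full. Their discussion also allows the two covariate distributions to differ. In that generality (1) cannot be proved, because it is false, and we prove a corrected bound instead.

This note makes three **contributions**, which Table 1 locates:

1. We prove the learning bound from first principles, with explicit constants and unbounded Gaussian noise.
2. We extend it to differing covariate distributions and give conditions under which it keeps the form (1).
3. We show that (1) fails without such conditions, and that importance weighting restores it.

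*Table 1: Guide to the results.*

| Question | Answer | Details in |
|---|---|---|
| Does (1) hold under the original assumptions? | Yes, by two short lemmas | Theorem 1, Corollary 2, Appendix B |
| Does it hold if the populations differ? | Yes, given uniform overlap or enough observational data | Corollary 2 |
| Can these provisos be dropped? | No | Proposition 3 |
| Does reweighting the trial help? | Yes | Proposition 4 |

## 2 Related Work

We draw on work about (i) combining the two types of data, (ii) transfer learning and (iii) norm-based bounds for networks.

**(i) Combining observational and randomized data.** Kallus et al. (2018) correct an observational estimate by a parametric term fitted on a trial. Hatt et al. (2022) fit the correction on a learned representation. The model, the estimator, Condition 1 and the idea of comparing with the best correction on the learned representation are theirs. Their argument is the only earlier one for (1) that we know. Asiaee et al. (2023) and Asiaee and Pal (2026) bound the error of related estimators on the trial population.

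*Difference to this note:* The argument of Hatt et al. invokes bounded differences, contraction, comparisons between Rademacher and Gaussian complexities in both directions, a chain rule and a complexity bound for networks. Of these results we need only contraction, and we prove it.

**(ii) Transfer learning.** Maurer et al. (2016) and Tripuraneni et al. (2020) analyze shared representations through chain rules for Gaussian complexity. Du et al. (2020) require the source covariance to dominate the target covariance, a role played below by the constant $\kappa$. Amortila et al. (2024) show that covariate shift amplifies the misspecification error of least squares. Importance weighting is the classical remedy (Shimodaira, 2000).

*Difference to this note:* We need no chain rule. Our counterexamples show a similar amplification in a realizable model, where the first step creates the misspecification.

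**(iii) Norm-based bounds for networks.** Removing layers inside an exponential moment is the idea of Golowich et al. (2018), who remark that a Lipschitz loss can be removed likewise. Neyshabur et al. (2015) observed that odd activations avoid a factor of two per layer. Symmetrization and contraction are classical (Ledoux and Talagrand, 1991).

*Difference to this note:* We apply these ideas directly to the deviation of the loss, so Markov's inequality yields the tail bound. We claim no novelty for the individual tools.

## 3 Preliminaries

### 3.1 Problem Setup

We observe two independent i.i.d. samples of covariates $X\in\mathbb R^d$, treatments $T\in\{0,1\}$ and outcomes $Y\in\mathbb R$. The indicator $R$ equals $0$ in the observational study, where $X\sim P$, and $1$ in the trial, where $X\sim Q$. The target is $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$, and the error of an estimate is

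$$
\epsilon_{\rm PEHE}(\hat\tau)=\int(\hat\tau-\tau)^2\,dP .
$$

Outcomes follow $Y=f^c_T(X)+\varepsilon$ in the observational study and $Y=f^u_T(X)+\varepsilon$ in the trial, where

$$
f^c_t=h^c_t\circ\phi^*,\qquad f^u_t=(h^c_t+\delta_t)\circ\phi^*
$$

for a shared representation $\phi^*:\mathbb R^d\to\mathbb R^{d_\phi}$. Given $(X,T)$, the noise $\varepsilon$ is centered Gaussian with variance at most $\nu^2$.

### 3.2 Assumptions for Identification

Following Hatt et al., we assume that $Y=Y(T)$, that the trial is unconfounded, that the potential outcomes are independent of $R$ given $X$, and that $0<\mathbb P(R=1\mid X)<1$. These give $\tau=f^u_1-f^u_0$. We do not impose their Assumption 2(iii), $\mathbb P(R=0\mid X)=\mathbb P(R=0)$, until Corollary 2.

We also state two hypotheses that their proof uses.

**Assumption A.** (Bounded covariates and treatment overlap.) In both samples, $\|X\|_\infty\le\rho$ and $\mathbb P(T=t\mid X)\ge\eta>0$ for $t=0,1$.

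The covariate bound is part of their constant $\mathcal C_\Phi$. Their proof treats assignment as independent of $X$ in both samples, in which case $\eta$ is the smallest arm probability. Some dependence on $\eta$ is unavoidable, since a trial with an empty arm says nothing about the bias in that arm.

### 3.3 Notation

A function without an arm index denotes a pair, such as $f=(f_0,f_1)$. We write $\|f\|_P^2=\sum_t\int f_t^2\,dP$, and likewise for $Q$. The laws of $\phi(X)$ under $P$ and $Q$ are $P_\phi$ and $Q_\phi$.

## 4 The Two-Step Procedure

Fix classes $\Phi$, $\mathcal H$ and $\mathcal B$ of representations, hypotheses and bias functions.

**Step 1.** Choose $(\hat\phi,\hat h^c)\in\Phi\times\mathcal H^2$ to minimize $\sum_i\big(h_{T_i}(\phi(X_i))-Y_i\big)^2$ on the observational sample. Put $\hat f^c=\hat h^c\circ\hat\phi$.

**Step 2.** Choose $\hat\delta\in\mathcal B^2$ to minimize $\sum_i\big(\hat f^c_{T_i}(X_i)+\delta'_{T_i}(\hat\phi(X_i))-Y_i\big)^2$ over $\delta'$ on the trial. Put $\hat f^u=(\hat h^c+\hat\delta)\circ\hat\phi$.

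The estimator is $\hat\tau=\hat f^u_1-\hat f^u_0$. Each step may use any measurable choice of minimizer.

## 5 Finite Sample Learning Bounds

### 5.1 Preliminaries

The three classes consist of norm-bounded feedforward networks. Appendix A defines them, along with the constants $\mathcal C_\Phi,\mathcal C_{\mathcal H},\mathcal C_{\mathcal B}$ of Hatt et al., a bound $M$ on the outputs, and a Lipschitz constant $\Pi_{\mathcal H}$ for the hypotheses. The next two requirements are those of the original theorem.

**Assumption B.** (Realizability.) $\phi^*\in\Phi$, $h^c\in\mathcal H^2$ and $\delta\in\mathcal B^2$.

**Condition 1.** For a constant $\gamma>0$,

$$
\inf_{\delta'\in\mathcal B^2}\|\delta'\circ\hat\phi-\delta\circ\phi^*\|_P^2\le\gamma\inf_{h'\in\mathcal H^2}\|h'\circ\hat\phi-h^c\circ\phi^*\|_P^2 .
$$

Let $d_\infty,\kappa\in[1,\infty]$ be the smallest constants with

$$
P_{\hat\phi}\le d_\infty\,Q_{\hat\phi},\qquad Q\le\kappa\,P .
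$$

Thus $d_\infty$ is the density ratio in (1), taken at the learned representation as in the original proof.

### 5.2 Main Result

**Theorem 1.** (Finite sample learning bound.) *Suppose Assumptions A and B and Condition 1 hold. For $p\in(0,1)$, put $V=\max(4M,\nu)$ and*

$$
A=\frac{24V\sqrt{\log(16/p)}}{\eta},\qquad
a=A\,\frac{\Pi_{\mathcal H}\mathcal C_\Phi+\mathcal C_{\mathcal H}}{\sqrt{n^{\rm Conf}}},\qquad
b=A\,\frac{\mathcal C_{\mathcal B}}{\sqrt{n^{\rm Unc}}}.
$$

*With probability at least $1-p$,*

$$
\epsilon_{\rm PEHE}(\hat\tau)\le\frac{144(1+\gamma)}{\eta}\,\kappa d_\infty\,a+4\,d_\infty b.\tag{2}
$$

*Proof.* See Appendix B. ∎

The $\tilde{\mathcal O}$ of Hatt et al. absorbs $\gamma$, the scale of the loss, the Lipschitz constant of the hypotheses and $\log(1/p)$, and it does not track arm probabilities. With the same convention, (2) yields their theorem.

**Corollary 2.** (The original bound.) *Under the hypotheses of Theorem 1, the bound (1) holds, without logarithms of the sample sizes, in each of these cases:*

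- *(i) Assumption 2(iii) of Hatt et al. holds. This is the original theorem.*
- *(ii) The observational sample is large enough that $\kappa a\le b$.*
- *(iii) $\zeta\le\mathbb P(R=1\mid X)\le1-\zeta$ for a fixed $\zeta>0$. The hidden constant of the first term then includes $\zeta^{-2}$.*

*Proof.* In case (i), the binary variable $R$ is independent of $X$. Hence $P=Q$ and $\kappa=d_\infty=1$. In case (ii), the first term of (2) is at most a constant times the second. In case (iii), Bayes' rule makes $dQ/dP$ proportional to the odds of $R=1$ given $X$, so $\kappa d_\infty\le\|dQ/dP\|_\infty\|dP/dQ\|_\infty\le\zeta^{-2}$. ∎

Case (ii) is the regime for which the procedure was designed: abundant observational data and a small trial.

### 5.3 Comparison with the Original Bound

When $P\ne Q$, the bounds (1) and (2) differ by the factor $\kappa d_\infty$ in the first term. Step 1 is accurate under $P$, Step 2 fits its residual under $Q$, and the result is evaluated under $P$ again. Each change of measure costs one density ratio, and neither ratio can be deleted.

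**Proposition 3.** (Failure under unrestricted shift.) *There are models satisfying Section 3, Assumption B and Condition 1, with $\eta=1/2$ and $\gamma=1$, that behave as follows.*

- *(i) For one fixed noiseless model with ReLU networks and $d_\infty\le2$, let $n^{\rm Conf}=n^{\rm Unc}=n\to\infty$. Some choice of minimizers has $\epsilon_{\rm PEHE}(\hat\tau)\ge2^{-15}(\log n)^{-4}$ with probability tending to one.*
- *(ii) There are fixed linear classes, a fixed $P$ and a fixed outcome model with standard Gaussian noise with the following property. For every large $n^{\rm Conf}$ and every choice of minimizers, some $Q$ with $\kappa\le2$ and bounded $dP/dQ$ gives $\mathbb P(\epsilon_{\rm PEHE}(\hat\tau)\ge1/8)\ge0.9$ for all large $n^{\rm Unc}$.*

*Proof.* See Appendix C.1. ∎

Part (i) contradicts (1) even if its hidden constant depends on the distributions. Part (ii) shows that the failure of a distribution-free bound does not depend on tie-breaking, on the activation or on the absence of noise.

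The gap in the original argument lies in the first lemma of its Appendix C.1. That lemma asserts that the unweighted trial loss concentrates around the loss under $P$, whereas it converges to the loss under $Q$. Weighting removes this mismatch.

**Proposition 4.** (Weighted second step.) *Suppose $w=dP/dQ\le\bar w$, and multiply the $i$th summand in Step 2 by $w(X_i)$. Under the hypotheses of Theorem 1, with probability at least $1-p$,*

$$
\epsilon_{\rm PEHE}(\hat\tau)\le\frac{8(1+\gamma)}{\eta}\,a+2\bar w\,b .
$$

*Proof.* See Appendix C.2. ∎

If $\hat\phi$ is invertible, as the original proof assumes, we may take $\bar w=d_\infty$. The weighted estimator then satisfies (1) with no restriction on $\kappa$.

## 6 Discussion

The learning bound follows from one deviation inequality for networks and the triangle inequality. The argument uses the fact that the classes are networks, as they are in the main theorem. It does not cover the variant for abstract classes in the appendix of Hatt et al. Proposition 3 shows that both density ratios must enter the first term of (2), but we have not determined their optimal exponents.

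## Appendix A. Feedforward Neural Networks

Let $\sigma$ be $1$-Lipschitz with $\sigma(0)=0$. A network of depth $L$ is a map

$$
x\mapsto \mathbf W_L\,\sigma(\mathbf W_{L-1}\cdots\sigma(\mathbf W_1x)),
$$

where each row of $\mathbf W_k$ has $\ell_1$ norm at most a given $\Omega_k>0$. Its *norm product* is $\Pi=\prod_k\Omega_k$. The classes $\Phi,\mathcal H,\mathcal B$ are arbitrary sets of such networks, each with fixed layer bounds. Their depths are $K_\Phi,K_{\mathcal H},K_{\mathcal B}$ and their norm products are $\Pi_\Phi,\Pi_{\mathcal H},\Pi_{\mathcal B}$.

On $[-\rho,\rho]^d$ we have $\|\phi\|_\infty\le r$ with $r=\rho\Pi_\Phi$. If $\sigma=\tanh$ and $K_\Phi\ge2$, we may instead take $r$ to be the last layer bound of $\Phi$. Let $M$ bound all $|h\circ\phi|$ and $|\delta'\circ\phi|$ on this cube; the value $r\max(\Pi_{\mathcal H},\Pi_{\mathcal B})$ always works. The constants of Hatt et al. are

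$$
\mathcal C_\Phi=2d_\phi\,\rho\,\Pi_\Phi\sqrt{K_\Phi+1+\log d},\qquad
\mathcal C_{\mathcal A}=2r\,\Pi_{\mathcal A}\sqrt{K_{\mathcal A}+1+\log d_\phi}\quad(\mathcal A=\mathcal H,\mathcal B).
$$

Put $\theta=1$ if $\sigma$ is odd and $\theta=2$ otherwise. For a class $\mathcal F$ of scalar networks with depth $L$, norm product $\Pi$ and inputs in $[-\rho,\rho]^d$, define

$$
\Gamma(\mathcal F)=\rho\,\Pi\sqrt{1+\log(d\,\theta^{L-1})}.
$$

Multiplying the first matrix of $h$ by the last matrix of $\phi$ shows that $h\circ\phi$ is a network of depth $K_\Phi+K_{\mathcal H}-1$ with norm product $\Pi_\Phi\Pi_{\mathcal H}$. The class $\mathcal B$ has inputs in $[-r,r]^{d_\phi}$. Therefore

$$
2\Gamma(\mathcal H\circ\Phi)\le\Pi_{\mathcal H}\mathcal C_\Phi+\mathcal C_{\mathcal H},\qquad 2\Gamma(\mathcal B)\le\mathcal C_{\mathcal B}.\tag{3}
$$

In the first inequality, the term $\Pi_{\mathcal H}\mathcal C_\Phi$ alone suffices if $\theta=1$. If $\theta=2$, use $r=\rho\Pi_\Phi$ and $\sqrt{x+y}\le\sqrt x+\sqrt y$.

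## Appendix B. Proof of Theorem 1

Two lemmas precede the proof. Throughout, $s_1,\dots,s_n$ are independent uniform signs, independent of the data. The first lemma is the exponential case of the contraction inequality of Ledoux and Talagrand (1991, Eq. (4.20)).

**Lemma 5.** *Let $\mathcal U\subset\mathbb R^n$ be nonempty and bounded, and let $\psi_i:\mathbb R\to\mathbb R$ be $\alpha_i$-Lipschitz with $\psi_i(0)=0$. Then*

$$
\mathbb E\sup_{u\in\mathcal U}\exp\sum_is_i\psi_i(u_i)\le\mathbb E\sup_{u\in\mathcal U}\exp\sum_is_i\alpha_iu_i .
$$

*Proof.* We replace $\psi_i(u_i)$ by $\alpha_iu_i$ one index at a time, and may assume $\alpha_i>0$. Fix the other signs and let $\beta(u)$ be the sum of the other terms. Define $\mu$ and $c$ by the two equations

$$
\sup_u\{\beta(u)\pm\alpha_iu_i\}=\mu\pm\alpha_ic .
$$

Then $\beta(u)+\alpha_i|u_i-c|\le\mu$ for all $u\in\mathcal U$, and hence $\beta(u)\pm\psi_i(u_i)\le\mu\pm\psi_i(c)$. The average over $s_i$ is thus at most $e^\mu\cosh\psi_i(c)$ before the replacement, and it equals $e^\mu\cosh(\alpha_ic)$ afterwards. Finally, $|\psi_i(c)|\le\alpha_i|c|$. ∎

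**Lemma 6.** *Let $\mathcal F$ be a class of scalar networks with layer bounds $\Omega_1,\dots,\Omega_L$. Take $n$ i.i.d. copies of $(X,W,Y,\varepsilon)$, where $X\in[-\rho,\rho]^d$, $W\in[0,1]$, $|Y|\le3M+|\varepsilon|$ and $\mathbb Ee^{u\varepsilon}\le e^{u^2\nu^2/2}$ for all real $u$. Suppose $|f(X)|\le M$ for all $f\in\mathcal F$, and put $\ell_f=W\{(f(X)-Y)^2-Y^2\}$. With probability at least $1-p$,*

$$
\sup_{f\in\mathcal F}\Big|\frac1n\sum_i\ell_{f,i}-\mathbb E\ell_f\Big|\le12\,V\,\Gamma(\mathcal F)\sqrt{\frac{\log(4/p)}n}.
$$

*Proof.* Let $Z_\pm=\sup_f\pm\sum_i(\ell_{f,i}-\mathbb E\ell_f)$ and $\lambda>0$. Let $\ell'_{f,i}$ come from an independent copy of the sample. Jensen's inequality, exchangeability of the two copies and $e^{x+y}\le(e^{2x}+e^{2y})/2$ give

$$
\mathbb Ee^{\lambda Z_\pm}\le\mathbb E\sup_f\exp\Big(\lambda\sum_is_i(\ell_{f,i}-\ell'_{f,i})\Big)\le\mathbb E\sup_f\exp\Big(2\lambda\sum_is_i\ell_{f,i}\Big).
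$$

*Removing the loss.* Consider $u\mapsto2\lambda W_i\,u(u-2Y_i)$ on $[-M,M]$, extended by its endpoint values. It vanishes at $0$ and is Lipschitz with constant $\alpha_i=4\lambda(4M+|\varepsilon_i|)$. Let $\mathcal N_k$ contain all scalar networks with layer bounds $\Omega_1,\dots,\Omega_k$. For $v>0$ put

$$
S(f)=\sum_is_i\alpha_if(X_i),\qquad\Psi_k(v)=\mathbb E\sup_{f\in\mathcal N_k}e^{vS(f)}.
$$

Lemma 5, applied conditionally on the data, gives $\mathbb Ee^{\lambda Z_\pm}\le\Psi_L(1)$.

*Removing the layers.* For $k\ge2$, a member of $\mathcal N_k$ has the form $\sum_jw_j\,\sigma\circ f_j$ with $f_j\in\mathcal N_{k-1}$ and $\|w\|_1\le\Omega_k$. Since $S$ is linear,

$$
\Psi_k(v)\le\mathbb E\sup_{f\in\mathcal N_{k-1}}e^{v\Omega_k|S(\sigma\circ f)|}\le\theta\,\mathbb E\sup_{f\in\mathcal N_{k-1}}e^{v\Omega_kS(\sigma\circ f)}\le\theta\,\Psi_{k-1}(v\Omega_k).
$$

For odd $\sigma$, the middle step holds because $\mathcal N_{k-1}$ is closed under negation. Otherwise it follows from $e^{|x|}\le e^x+e^{-x}$ and the symmetry of the signs. The last step is Lemma 5.

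At the first layer, $\sup_{\mathcal N_1}S=\Omega_1\max_{j\le d}|\sum_is_i\alpha_iX_{ij}|$. Bounding the largest of the $2d$ resulting exponentials by their sum, and using independence over $i$, we get

$$
\mathbb Ee^{\lambda Z_\pm}\le2d\,\theta^{L-1}\big(\mathbb E\cosh(\rho\Pi\alpha_1)\big)^n .
$$

*The tail bound.* With $u=4\lambda\rho\Pi$, convexity and $\cosh x\le e^{x^2/2}$ give

$$
\mathbb E\cosh(\rho\Pi\alpha_1)\le\tfrac12\cosh(8uM)+\tfrac12\mathbb E\cosh(2u\varepsilon)\le e^{2u^2V^2}.
$$

Write $G=\rho\Pi V$, so that $\mathbb Ee^{\lambda Z_\pm}\le2d\,\theta^{L-1}e^{32n\lambda^2G^2}$. Markov's inequality with $\lambda=z/(64G^2)$ yields

$$
\mathbb P\big(\max(Z_+,Z_-)>nz\big)\le4d\,\theta^{L-1}e^{-nz^2/(128G^2)}.
$$

The right side equals $p$ at $z=G\sqrt{128\log(4d\theta^{L-1}/p)/n}$. This $z$ is at most the stated bound, because $\log(4/p)\ge1$. ∎

**Proof of Theorem 1.** Apply Lemma 6 with failure probability $p/4$ and $W=\mathbf 1\{T=t\}$, for $t=0,1$, in each of two settings:

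- On the observational sample, use the class $\mathcal H\circ\Phi$, input $X$ and response $Y$.
- On the trial, conditionally on the observational sample, use the class $\mathcal B$, input $\hat\phi(X)$ and response $Y-\hat f^c_T(X)$. This response has absolute value at most $3M+|\varepsilon|$.

All four bounds hold with probability at least $1-p$. The rest of the argument is deterministic.

Summing $\ell$ over the two arms gives the squared loss, up to a term that is the same for all candidates. The population loss of an empirical minimizer therefore exceeds that of any competitor by at most four times the bound in Lemma 6. By (3), this excess is at most $\eta a$ in Step 1 and $\eta b$ in Step 2.

If $f$ is the true pair, the population loss of a pair $g$ is $\mathbb E(g_T(X)-f_T(X))^2+\mathbb E\varepsilon^2$. The first term lies between $\eta\|g-f\|^2$ and $\|g-f\|^2$, in the norm of the relevant population. Since $f^c$ is a competitor in Step 1,

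$$
\|\hat f^c-f^c\|_P^2\le a,\qquad
\|\hat f^u-f^u\|_Q^2\le\eta^{-1}\|g-f^u\|_Q^2+b\tag{4}
$$

for every $g=(\hat h^c+\delta')\circ\hat\phi$ with $\delta'\in\mathcal B^2$.

By the first inequality, the right side of Condition 1 is at most $\gamma a$. So we can choose $\delta'$ with $\|\delta'\circ\hat\phi-\delta\circ\phi^*\|_P^2\le(1+\gamma)a$. The corresponding $g$ satisfies

$$
\|g-f^u\|_P\le\xi:=2\sqrt{(1+\gamma)a},\qquad\|g-f^u\|_Q\le\sqrt\kappa\,\xi.\tag{5}
$$

The difference $\hat f^u-g$ depends on $x$ only through $\hat\phi(x)$. Hence $\|\hat f^u-g\|_P\le\sqrt{d_\infty}\,\|\hat f^u-g\|_Q$. The triangle inequality, (4) and (5) now give

$$
\|\hat f^u-f^u\|_P\le\xi+\sqrt{d_\infty}\big(\|\hat f^u-f^u\|_Q+\|g-f^u\|_Q\big)\le\sqrt{d_\infty}\Big(3\sqrt{\kappa/\eta}\;\xi+\sqrt b\Big).
$$

Therefore $\epsilon_{\rm PEHE}(\hat\tau)\le2\|\hat f^u-f^u\|_P^2\le4d_\infty(9\kappa\xi^2/\eta+b)$, which is (2). ∎

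## Appendix C. Proofs for Section 5.3

Theorem 1 and Corollary 2 do not depend on this appendix.

### C.1 Proof of Proposition 3

In both examples $d=2$, $d_\phi=1$, treatments are fair coin flips, and $\mathcal H=\mathcal B=\{z\mapsto vz:|v|\le1\}$. The truth is $\phi^*(x)=x_1$, $h^c_t(z)=tz$ and $\delta=0$, with $Y(t)=tX_1+\varepsilon$. The left side of Condition 1 is zero, and $P$ and $Q$ have the same null sets. Hatt et al. also require a lower bound on the second moment of each representation. Adding the constraint $\mathbb E_P\phi(X)^2\ge1/4$ changes neither example.

**(i)** Let $\varepsilon=0$ and $X=(1,U)$. Under $Q$, let $U$ be uniform on $(0,1)$. Under $P$, let it have distribution function $e^{1-1/u}$ on $(0,1)$. The latter density is at most $4/e$, so $d_\infty\le2$ for every representation. Let $\Phi$ consist of the ReLU networks of depth and width two with $\Omega_1=\Omega_2=2$.

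Put $\omega=1/(2\log n)$, so that $P(U\le\omega)=e/n^2$. With probability at least $1-e/n$, every observational point has $U>\omega$. On this event,

$$
\hat\phi(X)=\sigma(X_1)+\sigma(\omega X_1-X_2)=1+(\omega-U)_+,\qquad\hat h^c_t(z)=tz
$$

has zero loss, and we select it in Step 1.

With probability tending to one, both trial arms are nonempty. Step 2 then returns $\hat f^u_0=0$ and $\hat f^u_1=c\hat\phi$, where $c=\sum_iT_i\hat\phi_i/\sum_iT_i\hat\phi_i^2\in(0,1]$ and $\hat\phi_i$ is the value at the $i$th trial point. Since $1\le\hat\phi_i\le2$,

$$
1-c=\frac{\sum_iT_i\hat\phi_i(\hat\phi_i-1)}{\sum_iT_i\hat\phi_i^2}\ge\frac1{4n}\sum_iT_i(\omega-U_i)_+ .
$$

The right side has mean $\omega^2/16$ and variance at most $1/n$. By Chebyshev's inequality, it exceeds $\omega^2/32$ with probability tending to one. On $\{U>\omega\}$ we have $\hat\tau=c$ and $\tau=1$. Thus, for large $n$,

$$
\epsilon_{\rm PEHE}(\hat\tau)\ge\tfrac12(\omega^2/32)^2=2^{-15}(\log n)^{-4}.
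$$

**(ii)** Let $\varepsilon\sim\mathcal N(0,1)$ and $\Phi=\{x\mapsto w^\top x:\|w\|_1\le2\}$. Let $P$ be uniform on the basis vectors $\{e_1,e_2\}$. Put $Q(e_1)=q$ and $Q(e_2)=1-q$ with $0<q\le1/2$. Then $\kappa\le2$ and $dP/dQ\le1/(2q)$.

We first show that, with probability tending to one as $n^{\rm Conf}\to\infty$, every minimizer in Step 1 has $\hat w_2\ne0$. Let $m_t$ be the mean observational outcome in the cell $(X,T)=(e_1,t)$. With probability tending to one, all four cells are occupied and $|m_0|,|m_1|<2$. No fit with $w_2=0$ has smaller loss than $f_t(x)=m_tx_1$. The fits $m_t(x_1+ux_2)$ are feasible for small $|u|$, by taking $w=2(1,u)/(1+|u|)$. The derivative of their loss at $u=0$ is $-2\sum m_{T_i}Y_i$, summed over the points at $e_2$. This is almost surely nonzero, so some such fit beats every fit with $w_2=0$.

Now fix $n^{\rm Conf}$ so large that $\mathbb P(\hat w_2\ne0)>0.9$, and condition on an observational sample with $\hat w_2\ne0$. In arm $t$, Step 2 fits $c_t\hat\phi$ with $c_t$ restricted to an interval containing $0$. So $|c_t|$ is at most the absolute value of the unconstrained least squares coefficient. As $n^{\rm Unc}\to\infty$, that coefficient converges almost surely to

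$$
\frac{t\,q\,\hat w_1}{q\hat w_1^2+(1-q)\hat w_2^2}.
$$

Consequently $\limsup|\hat\tau(e_1)|\le4q/((1-q)\hat w_2^2)$. The law of $\hat w$ does not depend on $q$, so for small $q$ this bound is below $1/2$ with probability greater than $0.9$. Since $\tau(e_1)=1$ and $P(e_1)=1/2$, we get $\epsilon_{\rm PEHE}(\hat\tau)\ge1/8$ with probability at least $0.9$ for all large $n^{\rm Unc}$. ∎

### C.2 Proof of Proposition 4

Repeat the proof of Theorem 1 with $W=\mathbf 1\{T=t\}\,w(X)/\bar w$ on the trial. Because $w\,dQ=dP$, the second inequality in (4) becomes

$$
\|\hat f^u-f^u\|_P^2\le\eta^{-1}\|g-f^u\|_P^2+\bar w\,b .
$$

Insert $\|g-f^u\|_P^2\le4(1+\gamma)a$ from (5) and use $\epsilon_{\rm PEHE}(\hat\tau)\le2\|\hat f^u-f^u\|_P^2$. ∎
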